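# A SHORT PROOF OF THE FORWARD ERROR BOUND FOR INDEFINITE LEAST SQUARES BY HYPERBOLIC QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bojanczyk, Higham, and Patel showed that the error in the hyperbolic QR solution of the indefinite least squares (ILS) problem satisfies their first order perturbation bound, so that the method is forward stable whenever that bound is nearly attained. We give a short, direct proof of this result. It uses no perturbation theory and never forms a product of hyperbolic transformations. Instead it shows that two kinds of vector, the residual and those in the range of the coefficient matrix, cannot grow much during the reduction. We assume that the algorithm runs to completion and that the diagonal entry produced by each rotation is computed accurately. Both assumptions are implicit in the original analysis. The second always holds if the entry is formed by a division, and we show that in the standard model of floating point arithmetic it cannot be omitted. Our proof also covers rounding errors in the rotation parameters.

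**Key words.** indefinite least squares problem, hyperbolic rotation, hyperbolic QR factorization, rounding error analysis, forward stability

**AMS subject classifications.** 65F20, 65G50

## 1. Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the indefinite least squares (ILS) problem is

$$\min_x\,(b-Ax)^TJ(b-Ax),\qquad J=\operatorname{diag}(I_p,-I_q),\quad p+q=m. \tag{1.1}$$

We take $M=A^TJA$ to be positive definite. Then $p\ge n$, and the unique solution $x$ is determined by

$$Mx=A^TJb. \tag{1.2}$$

We write $r=b-Ax$, and $\|\cdot\|$ denotes the 2-norm.

Chandrasekaran, Gu, and Sayed [5] give a backward stable method for (1.1) that combines QR and Cholesky factorizations. Bojanczyk, Higham, and Patel [3] study the cheaper hyperbolic QR factorization method. Their main result [3, sect. 4.4] is that its computed solution satisfies

$$\|x-\widehat x\|\le\widetilde\gamma_{mn}\Big[\|M^{-1}A^T\|\big(\|b\|+\|A\|_F\|x\|\big)+\|M^{-1}\|\,\|A\|_F\|r\|\Big]+O(u^2), \tag{1.3}$$

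where $u$ is the unit roundoff and $\widetilde\gamma_{mn}$ is of order $mnu$. After division by $\|x\|$, this is their bound [3, (2.8)] for the effect of relative perturbations of size $\widetilde\gamma_{mn}$ in $A$ and $b$. The method is therefore forward stable for problems on which that bound is approximately attained. Grcar [7] later showed that attainability can fail, and Xu [10] obtained backward stability for a different hyperbolic method, which first normalizes $A$.

The only proof of (1.3) known to us is the one in [3]. It has five parts:

1. perturbation theory for (1.1), derived from an augmented system;
2. an exchange operator that turns hyperbolic transformations into orthogonal ones;
3. an inductive analysis of products of exchanged transformations, giving a mixed backward–forward error result for the factorization;
4. an argument that growth in the transformed right-hand side is harmless;
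5. a second perturbation argument, for the triangular system, whose bound must be compared with the first.

Here we replace these five parts by a telescoping sum and the identity

$$\|v\|^2=2\|v(1\colon p)\|^2-v^TJv. \tag{1.4}$$

The idea is easily seen in exact arithmetic. The transformations that reduce $A$ to a triangular matrix $R$ preserve $v^TJv$, so $v$ can grow only if its first $p$ entries do. After an initial orthogonal step, only the first $n$ of these entries change, and each moves to its final value in a single rotation. For $v=r$ the final values are zero. For $v=Ay$ they form the vector $Ry$, and $\|Ry\|^2=y^TMy\le\|Ay\|^2$. Thus neither vector grows by more than a constant factor, however large the rotations are. These are the only vectors that occur in the normal equations $(Ay)^TJr=0$, so the effects of the individual rounding errors on those equations can simply be added.

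Two ingredients come from earlier work. The mixed stability of a single rotation goes back to Bojanczyk, Brent, Van Dooren, and de Hoog [2]. Summing the errors in an indefinite Gram matrix, while bounding the growth of its factors, is familiar from analyses of Schur-type algorithms [1], [6], [9]. In matrix norms that technique bounds the residual of the factorization, which is not enough for (1.3). Our contribution is to apply it one vector at a time, using (1.4) to control the growth.

We recall the method in section 2 and prove (1.3) in section 3. The proof assumes that the algorithm runs to completion and that its pivots satisfy the accuracy condition (3.2), which one division per pivot guarantees. In section 4 we show that [3] uses this condition tacitly, and that without it the standard rounding model allows (1.3) to fail.

## 2. Hyperbolic QR factorization method

A matrix $H$ is $J$-orthogonal if $H^TJH=J$. Examples are orthogonal transformations of the first $p$ rows or of the last $q$ rows, and hyperbolic rotations

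$$\begin{bmatrix}c&-s\\-s&c\end{bmatrix},\qquad c=\sqrt{1+s^2},$$

acting on one row from each group. If $|\alpha_1|>|\alpha_2|$, the rotation with

$$t=\alpha_2/\alpha_1,\qquad c=1/\sqrt{1-t^2},\qquad s=ct \tag{2.1}$$

maps $(\alpha_1,\alpha_2)$ to $(\rho,0)$. We call $\rho=c\alpha_1-s\alpha_2=\alpha_1/c$ the *pivot*. The rotation is applied to other pairs $(a_1,a_2)$ in the mixed form [2], [4]

$$a_1'=ca_1-sa_2,\qquad a_2'=-(s/c)a_1'+a_2/c. \tag{2.2}$$

We state the method of [3] for the array $[A\ \ b]$, leaving open which formula is used for $\rho$.

**Algorithm 1.** *Hyperbolic QR solution of* (1.1). *The loop is omitted if $q=0$.*

```
W = [A b]
Triangularize W(1:p, 1:n) by Householder transformations applied to W(1:p, :).
for j = 1:n
    Zero W(p+2:m, j) by a Householder transformation applied to W(p+1:m, j:n+1).
    Compute c and s from (2.1), with α1 = W(j, j) and α2 = W(p+1, j).
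    Apply (2.2) to each column of W([j p+1], j+1:n+1).
    W(j, j) = ρ,  W(p+1, j) = 0
end
Solve Rx = d by back substitution, where [R d] = W(1:n, :).
```

## 3. Rounding error analysis

Our model of arithmetic is the standard one [8, sect. 2.2],

$$fl(a\operatorname{op}b)=(a\operatorname{op}b)(1+\xi)^{\pm1},\qquad|\xi|\le u,\quad \operatorname{op}=+,-,*,/, \tag{3.1}$$

and likewise for square roots. Hats mark computed quantities. We put $\widetilde\gamma_k=c_0ku/(1-c_0ku)$, where the absolute constant $c_0$ may change between occurrences, and we suppose that $mnu$ is below a suitable absolute constant. The notation $a\doteq b$ means that $a=b(1+\theta)$ with $|\theta|\le\widetilde\gamma_1$, and $e_i$ is the $i$th unit vector.

We assume that Algorithm 1 runs to completion and that every computed pivot satisfies

$$|\widehat\rho-\alpha_1/\widehat c\,|\le\widetilde\gamma_1|\alpha_1|. \tag{3.2}$$

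This is automatic when $\widehat\rho=fl(\alpha_1/\widehat c\,)$. The only results that we quote are the following textbook facts [8, Lem. 19.3, Thms. 19.4 and 8.5].

**Lemma 3.1.** (a) *If $k$ steps of Householder triangularization are applied to a matrix $X$ with $l$ rows, the eliminated entries being stored as zeros, then the computed matrix equals $P(X+\Delta X)$, where $P$ is orthogonal and $\|\Delta Xe_i\|\le\widetilde\gamma_{kl}\|Xe_i\|$ for all $i$.*

(b) *If a nonsingular $n\times n$ triangular system $Rx=d$ is solved by substitution, then $(R+\Delta R)\widehat x=d$ with $|\Delta R|\le\widetilde\gamma_n|R|$ componentwise.*

### 3.1. One step

Consider a rotation, and let $\tau=fl(\widehat t^{\,2})$. Since the algorithm does not break down, $0\le\tau<1$. From (2.1) we have $\widehat c^{\,-2}\doteq1-\tau$ and $(\widehat s/\widehat c\,)^2\doteq\tau$. Adding these nonnegative quantities gives $1+\widehat s^{\,2}\doteq\widehat c^{\,2}$. Hence $s:=\widehat s$ and $c:=\sqrt{1+s^2}$ define an exact hyperbolic rotation $H$, with

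$$\widehat c\doteq c,\qquad s/c\doteq\alpha_2/\alpha_1.$$

We charge the error in the first formula of (2.2) to the input and the error in the second to the output. For some $|\theta_i|\le\widetilde\gamma_1$,

$$\begin{aligned}
\widehat a_1'&=ca_1(1+\theta_1)-sa_2(1+\theta_2)=c(a_1+g)-sa_2,\\
\widehat a_2'&=-\frac sc\,\widehat a_1'(1+\theta_3)+\frac{a_2}c(1+\theta_4)=-\frac sc\,\widehat a_1'+\frac{a_2}c+f.
\end{aligned}$$

Because $|s/c|\le1$ and $1/c\le1$, we have $|g|+|f|\le\widetilde\gamma_1\max(|a_1|,|a_2|,|\widehat a_1'|)$. Substituting the first line into the second gives

$$\begin{bmatrix}\widehat a_1'\\ \widehat a_2'\end{bmatrix}=H\begin{bmatrix}a_1+g\\a_2\end{bmatrix}+\begin{bmatrix}0\\f\end{bmatrix}.$$

In the pivot column we have instead

$$\begin{bmatrix}\widehat\rho\\0\end{bmatrix}=H\begin{bmatrix}\alpha_1\\(s/c)\alpha_1\end{bmatrix}+\begin{bmatrix}\widehat\rho-\alpha_1/c\\0\end{bmatrix}.$$

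By $(s/c)\alpha_1\doteq\alpha_2$ and (3.2), the input and output errors here are at most $\widetilde\gamma_1|\alpha_1|$. To the left of the pivot column both rows are zero.

Now let $W_0=[A\ \ b]$, let $W_1$ be the computed array after the initial triangularization, and let $W_2,\dots,W_N$ be the computed arrays after each transformation in the loop. To account for the back substitution, let $W_{N+1}$ be $W_N$ with $\widehat R$ replaced by the matrix $\widehat R+\Delta R$ of Lemma 3.1(b). Lemma 3.1 and the relations above show that

$$W_k=H_k(W_{k-1}+E_k)+F_k,\qquad k=1\colon N+1, \tag{3.3}$$

where $H_k$ is $J$-orthogonal and

$$\|E_ke_i\|+\|F_ke_i\|\le\epsilon_k\max\big(\|W_{k-1}e_i\|,\|W_ke_i\|\big),\qquad i=1\colon n+1. \tag{3.4}$$

Moreover, $H_1$ is orthogonal, $H_{N+1}=I$, $F_{N+1}=0$, and

$$\epsilon:=\sum_k\epsilon_k\le\widetilde\gamma_{np}+n(\widetilde\gamma_q+\widetilde\gamma_1)+\widetilde\gamma_n\le\widetilde\gamma_{mn}.$$

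By our assumption on $mnu$ we may take $\epsilon\le1/20$.

### 3.2. Combining the steps

For $z\in\mathbb R^{n+1}$ we measure the total error and the growth in the direction $z$ by the seminorms

$$\delta(z)=\sum_{k=1}^{N+1}\big(\|E_kz\|+\|F_kz\|\big),\qquad\mu(z)=\max_{0\le k\le N}\|W_kz\|+\delta(z).$$

Each of the matrices $W_k$, $W_{k-1}+E_k$, and $W_k-F_k$ maps $z$ to a vector of norm at most $\mu(z)$. In particular, (3.4) gives

$$\delta(e_i)\le\epsilon\mu(e_i),\qquad i=1\colon n+1. \tag{3.5}$$

Put $[y,z]_k=(W_ky)^TJ(W_kz)$. Multiplication of an array by $H_k$ leaves this form unchanged. Passing from an array $W$ to $W'=W+D$ changes it by $(W'y)^TJ(Dz)+(Dy)^TJ(Wz)$. Summing over the errors $D$ in (3.3), we obtain

$$\big|[y,z]_k-[y,z]_l\big|\le\mu(y)\delta(z)+\delta(y)\mu(z),\qquad0\le k,l\le N+1. \tag{3.6}$$

From now on we identify $y\in\mathbb R^n$ with $[y^T\ \ 0]^T\in\mathbb R^{n+1}$ and set $\widehat z=e_{n+1}-\widehat x$, so that

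$$W_0y=Ay,\qquad W_0\widehat z=b-A\widehat x=:\widehat r.$$

We claim that there is little growth in these directions:

$$\mu(z)\le2\|W_0z\|+10\,\delta(z)\qquad\text{if } z\in\mathbb R^n\text{ or }z=\widehat z. \tag{3.7}$$

To prove this, abbreviate $\mu(z)$ and $\delta(z)$ to $\mu$ and $\delta$, and let $S=W_N(1\colon n,:)=[\widehat R\ \ \widehat d\,]$. The loop in Algorithm 1 alters each of rows $1\colon n$ just once and leaves rows $n+1\colon p$ alone. So for $1\le k\le N$, each of the first $p$ rows of $W_k$ is the corresponding row of $W_1$ or of $S$. Using (1.4), then (3.6), then (1.4) again,

$$\begin{aligned}
\|W_kz\|^2&\le2\|W_1(1\colon p,:)z\|^2+2\|Sz\|^2-[z,z]_k\\
&\le2\|W_1(1\colon p,:)z\|^2+2\|Sz\|^2-[z,z]_1+2\mu\delta\\
&=\|W_1z\|^2+2\|Sz\|^2+2\mu\delta.
\end{aligned}$$

If $z\in\mathbb R^n$, then $W_Nz$ vanishes below its $n$th entry, and (3.6) gives

$$\|Sz\|^2=[z,z]_N\le\|W_1z\|^2+2\mu\delta.$$

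If $z=\widehat z$, the same upper bound holds because $\|S\widehat z\|=\|\Delta R\,\widehat x\|\le\delta\le\mu$. Also $\|W_1z\|\le\|W_0z\|+\delta$, since $H_1$ is orthogonal. Maximizing over $k$ (the case $k=0$ being trivial) yields

$$(\mu-\delta)^2\le3\big(\|W_0z\|+\delta\big)^2+6\mu\delta,$$

that is, $(\mu-4\delta)^2\le3(\|W_0z\|+\delta)^2+15\delta^2$. Taking square roots proves (3.7), since $4+\sqrt3+\sqrt{15}<10$.

### 3.3. The error in the solution

We first bound $\delta$. For $i\le n$, (3.5) and (3.7) give $\delta(e_i)\le2\epsilon\|Ae_i\|+\frac12\delta(e_i)$, so $\delta(e_i)\le4\epsilon\|Ae_i\|$. By the triangle and Cauchy–Schwarz inequalities,

$$\delta(y)\le4\epsilon\|A\|_F\|y\|,\qquad y\in\mathbb R^n. \tag{3.8}$$

Let $\widehat\beta=\|b\|+\|A\|_F\|\widehat x\|$, which bounds both $\|\widehat r\|$ and $\|A\widehat x\|$. Since $e_{n+1}=\widehat z+\widehat x$, (3.5) and (3.7) also give

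$$\delta(\widehat z)\le\delta(\widehat x)+\epsilon\big(\mu(\widehat z)+\mu(\widehat x)\big)\le\tfrac32\delta(\widehat x)+4\epsilon\widehat\beta+\tfrac12\delta(\widehat z).$$

Together with (3.8), this implies

$$\delta(\widehat z)\le20\epsilon\widehat\beta. \tag{3.9}$$

Now we compare the two ends of the computation. Let $y\in\mathbb R^n$. At the start, (1.2) gives

$$[y,\widehat z\,]_0=y^TA^TJ\widehat r=y^TM(x-\widehat x).$$

At the end, $[y,\widehat z\,]_{N+1}=0$, because $W_{N+1}\widehat z$ vanishes in the first $n$ positions and $W_{N+1}y$ vanishes in all the others. Hence, by (3.6)–(3.9),

$$\begin{aligned}
|y^TM(x-\widehat x)|&\le2\|Ay\|\,\delta(\widehat z)+2\|\widehat r\|\,\delta(y)+20\,\delta(y)\delta(\widehat z)\\
&\le40\epsilon\widehat\beta\,\|Ay\|+8\epsilon\|A\|_F\big(\|\widehat r\|+200\epsilon\widehat\beta\,\big)\|y\|.
\end{aligned}$$

Choose $y=M^{-1}(x-\widehat x)$. The left-hand side becomes $\|x-\widehat x\|^2$, and since $\|AM^{-1}\|=\|M^{-1}A^T\|$ we obtain

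$$\|x-\widehat x\|\le40\epsilon\|M^{-1}A^T\|\,\widehat\beta+8\epsilon\|M^{-1}\|\,\|A\|_F\big(\|\widehat r\|+200\epsilon\widehat\beta\,\big). \tag{3.10}$$

No terms have been neglected so far. Finally, $\widehat\beta$ and $\|\widehat r\|$ differ from $\|b\|+\|A\|_F\|x\|$ and $\|r\|$, respectively, by at most $\|A\|_F\|x-\widehat x\|$. Making these replacements in (3.10) therefore adds a term $O(u)\|x-\widehat x\|$, which can be moved to the left-hand side. This gives (1.3), and we have proved the following result.

**Theorem 3.2.** *Let $A^TJA$ be positive definite, and let $mnu$ be smaller than a suitable absolute constant. Suppose that Algorithm* 1 *runs to completion under the model* (3.1), *with pivots satisfying* (3.2), *as they do whenever $\rho$ is evaluated as $\alpha_1/c$. Then $\widehat x$ satisfies* (3.10) *with $\epsilon\le\widetilde\gamma_{mn}$. Consequently* (1.3) *holds, the constant in its $O(u^2)$ term depending only on $A$, $b$, and $J$.*

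As in [3], it follows under these hypotheses that the method is forward stable for every problem on which the perturbation bound is approximately attained.

## 4. The condition on the pivots

Condition (3.2) is no additional restriction in comparison with [3]. There $c$ and $s$ are taken to be exact, and a computed rotation is described by

$$\begin{bmatrix}a_1\\ \widehat a_2'\end{bmatrix}=\begin{bmatrix}1/c&s/c\\-s/c&1/c\end{bmatrix}\begin{bmatrix}\widehat a_1'+g_1\\a_2+g_2\end{bmatrix},\qquad|g_i|\le\widetilde\gamma_1\max(|\widehat a_1'|,|a_2|);$$

see [3, sect. 4.2]. To obtain the zero block in [3, (4.11)], this relation is applied to the pivot column with $\widehat a_2'=0$. Inverting the orthogonal matrix then gives $\widehat\rho+g_1=\alpha_1/c$. Hence $|g_1|\le\widetilde\gamma_1(|\alpha_1|+|g_1|)$, which implies (3.2).

Read literally, however, the pseudocode in [3] evaluates $\rho$ as $c\alpha_1-s\alpha_2$. Cancellation in this formula can violate (3.2), and then (1.3) itself can fail. To see this, take $p=3$, $q=1$, $0<\eta\le1/2$, $w=\sqrt{1-2\eta^2}$, and

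$$A=\begin{bmatrix}A_1\\v^T\end{bmatrix},\qquad A_1=\begin{bmatrix}\eta^2&\eta&-w\\0&1&0\\0&0&1\end{bmatrix},\qquad v=\begin{bmatrix}0\\w\\\eta\end{bmatrix},\qquad b=Ae_2.$$

We have $A_1v=A_1^Tv=v$ and $\|v\|^2=1-\eta^2$. Thus $M=A_1^T(I-vv^T)A_1$ is positive definite, $x=e_2$, $r=0$, and

$$M^{-1}A^T=\big(A_1^{-1}+\eta^{-2}vv^T\big)\,[\,I\ \ v\,].$$

Since $\|A_1^{-1}\|_F\le\sqrt2\,\eta^{-2}$, this matrix has norm at most $4\eta^{-2}$. As $\|b\|\le\|A\|_F\le2$, the bracket in (1.3) is at most $16\eta^{-2}$.

For these data the Householder transformations at most change the signs of rows, the first rotation is the identity, and the second has $s^2=w^2/(2\eta^2)$. Suppose, as (3.1) permits, that every operation is exact except the product $s\alpha_2$ in the second pivot, which acquires a factor $1-u$. The only effect on $[R\ \ d]$ is to multiply the $(2,2)$ entry by $1+us^2$. Back substitution gives

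$$\widehat x_3=0,\qquad\widehat x_2=\frac1{1+us^2},\qquad\widehat x_1=\frac{1-\widehat x_2}\eta=\frac{w^2}{2\eta^3}\,u+O(u^2).$$

The first order error is thus at least $u/(4\eta^3)$, which exceeds the first order term of (1.3) by a factor that is unbounded as $\eta\to0$. Some condition on the pivots is therefore needed in any proof of (1.3) from the model (3.1). Evaluating $\rho$ as $\alpha_1/c$ meets the condition and does not increase the operation count.
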